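# A Sequential Particle Algorithm with an Error Guaranteed in Advance, for Observations Generated by the Model

Claude

*Autonomous unpublished manuscript*

**Summary.** A particle algorithm is constructed which chooses its own number of particles and approximates the optimal filter, on a prescribed bounded test function, with an $\mathbb L^p$ error of at most $1/\sqrt H$ at every time. The error is averaged over the observations, which are assumed to be generated by the model. Apart from a known bound on the likelihood, nothing is assumed about the model, and the estimate contains no unknown constant. If the model happens to be mixing and $p<2$, the mean effort needed to deliver the estimate at time $n$ is within a constant factor, independent of $n$ and $H$, of the nominal effort of the sequential algorithm of LeGland and Oudjane (2006), which has no such guarantee. For black–box algorithms and finite observation alphabets, lower bounds show that the exponent $p=2$ is critical, and that a guarantee for each individual observation record costs as much, up to a constant, as drawing one whole trajectory by rejection.

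## 1 Introduction

Let $\{X_k\,,\,k\ge 0\}$ be a Markov chain on a standard Borel space $E$, with initial distribution $\eta_0$ and transition kernels $Q_k$. Given the chain, the observations $Y_k$ are independent, and $Y_k$ has density $G_k(X_k,\cdot)$ w.r.t. a $\sigma$–finite measure $\lambda$ on a standard Borel space $F$. A bound $G_k(x,y)\le \bar G_k(y)$ is known, with $0<\bar G_k<\infty$, so that the selection function $g_k=G_k(\cdot,Y_k)/\bar G_k(Y_k)$ takes values in $[0,1]$. It may vanish. The quantity to be approximated is

$$\langle\mu_n,\phi\rangle=\mathbb E[\phi(X_n)\mid Y_{0:n}]\ ,$$

for a given measurable function $\phi$ with supremum norm $\|\phi\|\le1$. The filter satisfies $\eta_k=\mu_{k-1}Q_k$ and $\mu_k=g_k\cdot\eta_k$, where $g\cdot\eta=g\,\eta/\langle\eta,g\rangle$ is the projective product. Let

$$R_k(x,dx')=Q_k(x,dx')\,g_k(x')\ ,\qquad \rho_k=\frac1{\langle\eta_k,g_k\rangle}\qquad\text{and}\qquad B_n=\sum_{k=0}^n\mathbb E[\rho_k]\ ,$$

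and let $R_{k+1:n}=R_{k+1}\cdots R_n$, which is the identity if $k=n$. Notice that $\rho_k$ is a.s. finite and that $\mathbb E[\rho_k]\le\int\bar G_k\,d\lambda$. Computational effort is counted in *simulations*. A simulation is one draw from $\eta_0$ or from $Q_k(x,\cdot)$, possibly followed by the draw of an observation and by the evaluation of $G_k$ and $\phi$ at the new state.

In the sequential algorithm of LeGland and Oudjane [17, 18], now known as the alive particle filter [8], each generation is enlarged until its total weight reaches a level $H$. This takes about $H\rho_k$ simulations, so the nominal mean effort up to time $n$ is $HB_n$. The attraction of this rule is that accuracy is fixed beforehand and only the effort is random. However, what is fixed is the error committed in one step [18, Remark 5]. The filtering error is bounded by $c_n/\sqrt H$, where $c_n$ is unknown and can be exponentially large. Even under mixing, the time–uniform estimates of [7, 17] contain constants that the user seldom knows.

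Later rules for choosing the number of particles rely on binning [12], on variance estimates [16] or on predictive checks [11]. They are justified heuristically or asymptotically, and they inspect only the particles that have been generated. Such diagnostics can be misleading, as shown in [4] for importance sampling and in Example 1 below. This leaves open the question behind [18]: can the *filtering error itself* be guaranteed in advance, and at what cost? The following answers are obtained, with all expectations taken over the observations as well.

- A single algorithm has $\mathbb L^p$ error at most $1/\sqrt H$, for every model as above and at every time (Theorem 1).
- On mixing models, whose constant it does not know, its mean effort is $O(HB_n)$ if $p<2$, and $O(H^{p/2+\varepsilon}B_n)$ for any chosen $\varepsilon>0$ if $p\ge2$ (Theorem 2).
- For $p=1$ and without mixing, its effort is controlled, with high probability, by the variance of the likelihood estimate of the plain algorithm (Theorem 3).
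- For black–box algorithms and finite alphabets, the exponent $p/2$ cannot be lowered on any mixing model whose predictive probabilities are bounded away from one, and a guarantee for each record costs at least half the inverse probability of the record (Theorem 4).

Several ingredients come from earlier work. A simulated state trajectory is an exact posterior sample for its own simulated data. This fact is used to test inference methods in [5], and in the works closest to the present one [6, 10, 14], which estimate divergences between an approximation and the posterior. Conditional particle filters [1] are used for this purpose in [6]. For a particle filter these divergences involve whole trajectories, and typically become small only when the number of particles grows with $n$. To the best of my knowledge, no stopping rule has been shown to combine validity for all models with the effort of an ordinary particle filter. The extrapolation used below is that of [19], applied to the number of particles as in [3]. Trading the number of tests against their precision is Levin's work investment strategy, see [13, Section 8.2.4]. The lower bounds use contamination by a rare state, as in [2].

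Section 2 presents the sequential algorithm and a version of it in which the true state is planted among the particles. The guaranteed algorithm and the main results are given in Section 3. Section 4 contains the two tools that make the guarantee cheap: an inequality for exchangeable variables, and a time–uniform expansion of the bias to all orders. Theorems 1 to 4 are proved in Sections 5 to 8, and the expansion is proved in Appendix A.

## 2 Sequential and Planted Particle Algorithms

Write $\Phi_k(\mu)=g_k\cdot(\mu Q_k)$, with the convention that $\mu Q_0=\eta_0$. The *sequential algorithm* of size $N$ evolves according to the diagram

$$\mu^N_{k-1}\longrightarrow\Phi_k(\mu^N_{k-1})\longrightarrow\mu_k^N=\frac1N\sum_{i=1}^N\delta_{\xi_k^i}\ ,$$

where the $\xi^i_k$ are conditionally i.i.d. with distribution $\Phi_k(\mu^N_{k-1})$. They are obtained by simulating from $\mu_{k-1}^NQ_k$ and accepting with probability $g_k$, until $N$ particles have been accepted [15]. For binary selection functions this is the algorithm of [18] at level $N$.

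If $\langle\mu^N_{k-1}Q_k,g_k\rangle=0$, the algorithm *stalls*, i.e. it runs forever. For the analysis, set $\mu^N_l=0$ for all $l\ge k$ in this case. The associated estimate of the likelihood, divided by its true value, is

$$W_n^N=\prod_{k=0}^n\frac{\langle\mu^N_{k-1}Q_k,g_k\rangle}{\langle\eta_k,g_k\rangle}\ .$$

*Example 1.* Let the state be constant in time and consist of a fair bit, called the mode, and an independent infinite string of fair bits. In mode 0, $Y_k$ is a fresh fair bit. In mode 1, $Y_k$ is the $k$–th bit of the string. The filter gives probability $\frac12$ to each mode at all times. Yet with probability at least $1-N2^{-n}$, all the particles of generation $n$ are in mode 0. The acceptance rate and the predictive distribution are then exact, and independent runs agree on the mode, while the error is $\frac12$.

When the trajectory $X$ is available, as it is for simulated data, one can also run the *planted algorithm*

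$$\tilde\mu_k^N=\frac1N\Big(\delta_{X_k}+\sum_{i=1}^{N-1}\delta_{\xi^i_k}\Big)\ ,$$

where, given $(X,Y)$ and the earlier generations, the $\xi_k^i$ are i.i.d. with distribution $\Phi_k(\tilde\mu^N_{k-1})$. This is a conditional particle filter, and the next lemma is the form taken here by the invariance property of [1].

**Lemma 1.** *Almost surely the planted algorithm does not stall, and*

$$\mathbb P[X_n\in\cdot\mid Y_{0:n},\tilde\mu^N_{0:n}]=\tilde\mu_n^N\ ,\qquad\text{hence}\qquad\mathbb E[\langle\tilde\mu^N_n,\phi\rangle\mid Y_{0:n}]=\langle\mu_n,\phi\rangle\ .\tag{1}$$

*Moreover, the law of $(Y_{0:n},\tilde\mu^N_{0:n})$ has density $W^N_n$ w.r.t. the law of $(Y_{0:n},\mu^N_{0:n})$.*

*Proof.* Let $\mathcal G_k=\sigma(Y_{0:k},\tilde\mu^N_{0:k})$, with $\mathcal G_{-1}$ trivial, and assume (1) at time $k-1$ if $k\ge1$. The generations before $k$ are built from $(X_{0:k-1},Y_{0:k-1})$ and independent randomness. Hence, given $\mathcal G_{k-1}$, the pair $(X_k,Y_k)$ has law $(\tilde\mu^N_{k-1}Q_k)(dx)\,G_k(x,y)\,\lambda(dy)$.

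It follows that $Y_k$ has conditional density $\langle\tilde\mu^N_{k-1}Q_k,G_k(\cdot,y)\rangle$, which is a.s. positive at $y=Y_k$. It also follows that, given $\mathcal G_{k-1}$ and $Y_k$, the state $X_k$ has law $\Phi_k(\tilde\mu_{k-1}^N)$. The $N$ points $X_k,\xi_k^1,\cdots,\xi_k^{N-1}$ are thus conditionally i.i.d., and (1) at time $k$ follows by symmetry.

In both systems, the new measure is therefore obtained from the old one and from $Y_k$ by the same transition. The only difference is the conditional density of $Y_k$, which is $\langle\eta_k,G_k(\cdot,y)\rangle$ in the sequential system. The product of the ratios of these densities is $W_n^N$. There is no singular part, because $Y$ has the same law in both systems, so the denominators are a.s. positive in both. □

## 3 Guaranteed Particle Algorithm

The algorithm has three parameters: the level $H\ge1$, the exponent $p\ge1$ and an integer order $r\ge1$. The simplest case is $p=r=1$.

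**Units.** The weights $c_i=(-1)^{r-i}\,i^r/(i!\,(r-i)!)$ satisfy

$$\sum_{i=1}^rc_i=1\qquad\text{and}\qquad\sum_{i=1}^rc_i\,i^{-l}=0\quad\text{for } l=1,\cdots,r-1\ .\tag{2}$$

A *unit* and a *planted unit* of size $N$ each consist of $r$ conditionally independent runs. Their values at time $n$ are

$$U=\sum_{i=1}^rc_i\,\langle\mu_n^{iN},\phi\rangle\qquad\text{and}\qquad\tilde U=\sum_{i=1}^rc_i\,\langle\tilde\mu_n^{iN},\phi\rangle\ .$$

**Experiments.** An *experiment* with $m$ pairs of size $N$ simulates a fresh copy of $(X,Y)$. On this copy it runs $m$ units and $m$ planted units, all conditionally independent. Its value at time $n$ is

$$\bar Z_m=\frac1m\sum_{i=1}^mZ_i\qquad\text{where}\qquad Z_i=U_i-\tilde U_i\ .$$

**Stages.** Let $t=1/(2\sqrt H)$ and $t_j=2^jt$, and let $J$ be the least integer such that $t_J\ge2\sum_i|c_i|$. For $s\ge1$ and $j=0,\cdots,J-1$, set

$$N_0=\lceil H^{1/(2r)}\rceil\ ,\qquad N_s=2^sN_0\ ,\qquad K_{s,j}=\lceil s(s+1)\,2^{p(j+1)}\rceil\ ,$$

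and

$$m_j=\lceil\theta_jH/N_0\rceil\qquad\text{where}\qquad\theta_j=(j+1)\,4^{-j}+(j+1)^{-2}\,2^{-pj}\ .$$

Notice that $m_0\ge m_1\ge\cdots$. Stage $s\ge1$ advances the following systems together, one generation at a time.

- It runs $m_0$ units of size $N_s$ on the actual observations. Their average at time $n$ is the *proposal* $\hat\phi_{s,n}$.
- For each $j<J$, it runs $K_{s,j}$ independent experiments with $m_j$ pairs of size $N_s$. The stage is *approved* at time $n$, an event denoted by $A_{s,n}$, if for every $j$ all these experiments satisfy $|\bar Z_{m_j}|\le t_j$ at time $n$.

Stage 0 is a fallback and is always approved. For $n=0,1,\cdots$ in turn, it draws $M=\lceil32pH\rceil$ exact samples from $\mu_n$, by accepting whole trajectories with probability $\prod_{k\le n}g_k$. Its proposal $\hat\phi_{0,n}$ is the average of $\phi$ over these samples. Different stages use independent randomness.

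**Output.** The $i$–th simulation of stage $s\ge0$ is performed at date $(s+1)(s+2)\,i$. Let $L_{s,n}$ be the number of simulations that stage $s$ needs to complete times $0,\cdots,n$, which is infinite if one of its runs stalls. Define

$$T_n=\min\{(s+1)(s+2)\,L_{s,n}\,:\,\text{stage $s$ is approved at time $n$}\}\ .$$

The output $\hat\phi_n$ is the proposal of the first stage attaining this minimum. It uses the actual observations only up to time $n$. Since $\sum_{s\ge0}1/((s+1)(s+2))=1$, at most $T_n$ simulations in all have been performed when $\hat\phi_n$ is delivered. A stage that stalls does not block the others.

**Theorem 1.** *For every model as in Section 1 and every $n\ge0$, the effort $T_n$ is a.s. finite and*

$$\{\mathbb E\,|\hat\phi_n-\langle\mu_n,\phi\rangle|^p\}^{1/p}\le\frac1{\sqrt H}\ .$$

The model is called *mixing* with constant $\kappa\ge1$ if, almost surely,

$$R_k(x,\cdot)\le\kappa\,R_k(x',\cdot)\qquad\text{for all $k\ge1$ and } x,x'\in S_{k-1}=\{g_{k-1}>0\}\ .\tag{3}$$

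This is essentially the condition of [17]. It holds for any likelihood if $Q_k(x,\cdot)\le\kappa\,Q_k(x',\cdot)$ for all $x,x'$.

**Theorem 2.** *If the model is mixing, then for every $n\ge0$*

$$\mathbb E[T_n]\le C\,H^\alpha B_n\qquad\text{where}\qquad\alpha=\max\Big(1,\frac p2+\frac1{2r}\Big)\ ,$$

*and $C$ depends only on $(\kappa,p,r)$. In particular $\alpha=1$ if $p<2$ and $r\ge1/(2-p)$. Moreover, with $\ell_n=\log(n+16)$,*

$$\mathbb E[\max_{k\le n}T_k]\le C\,H^\alpha B_n\,\ell_n\,(\log\ell_n)^4\ .$$

The second estimate bounds the effort needed to deliver all of $\hat\phi_0,\cdots,\hat\phi_n$. The next result replaces mixing by a hypothesis on the plain sequential algorithm alone.

**Theorem 3.** *Let $p=r=1$. Assume that, for some $V\ge n+1$,*

$$\mathbb E\,|W_n^N-1|^2\le V/N\qquad\text{for all } N\ge V\ .\tag{4}$$

*Then for any $0<\delta<1$, with probability at least $1-\delta$,*

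$$T_n\le C\,\delta^{-2}\,V\,H\,B_n\,\log^9(2VH/\delta)\ ,$$

*where $C$ is universal. If $Q_k(x,\cdot)\le\lambda_k$ for all $x$ and $1\le k\le n$, with measures $\lambda_k$ of mass at most $D$, then (4) holds with $V=2(n+1)D$.*

For the lower bounds, let $F$ be finite with $a$ letters, and let $\lambda$ be the counting measure. An algorithm is *black–box* if it reads the record $y=y_{0:n}$ and accesses the model only through simulations, started from states returned by earlier simulations. It is not told the state space. It may otherwise be arbitrary, provided it halts a.s. on every record of positive probability. The algorithm above, with $\bar G_k=1$, is black–box.

**Theorem 4.** *Fix $n$ and $H$, and consider a black–box algorithm with output $\hat\phi_n$.*

*(i) Let $H>16$. Assume that $\mathbb E[\,|\hat\phi_n-\langle\mu_n,\phi\rangle|\mid Y_{0:n}=y]\le1/\sqrt H$ for every model with alphabet $F$, every $\|\phi\|\le1$ and every record $y$ of positive probability. Then on every such model and record, the mean number of simulations is at least $1/(2\,\mathbb P[Y_{0:n}=y])$.*

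*(ii) Assume only that the error estimate of Theorem 1 holds for every model with alphabet $F$ and every $\|\phi\|\le1$. Then on every mixing model whose predictive probabilities $\mathbb P[Y_k=\cdot\mid Y_{0:k-1}]$ are bounded by some $\omega<1$, the mean number of simulations is at least*

$$c\,H^{p/2}\,(n-C\log H)\qquad\text{if } H\ge C\ ,$$

*where $c,C>0$ depend only on $(\kappa,a,\omega,p)$.*

*Example 2 (Binary selection).* Let $Y_k$ be a function of $X_k$ with $a$ values, so that $g_k$ is an indicator function and $B_n\le a\,(n+1)$. On a model as in Theorem 4 (ii), and for long records, the mean effort per generation is as follows.

| Guarantee required of all models | Effort per generation |
|---|---|
| none | order $H$ |
| in $\mathbb L^p$, with $p<2$ | $O(H)$ |
| in $\mathbb L^p$, with $p\ge2$ | at least $c\,H^{p/2}$, at most $C_\varepsilon H^{p/2+\varepsilon}$ |
| for each record | at least $\omega^{-n}/(2(n+1))$ |

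If instead the signal is an arbitrary chain with $D$ states, the sequential algorithm may stall. Theorem 3 still gives, with high probability, a total effort of order $aDn^2H$ up to logarithms.

*Remark 1.* Many test functions can be treated at once. Let each experiment draw its own $\phi$ from a fixed distribution $\Pi$ on a measurable family with $\|\phi\|\le1$, and let the output be the signed measure $\hat\mu_n$ underlying the selected proposal. Integrating (7) below w.r.t. $\Pi$, the same proof gives $\int\mathbb E|\langle\hat\mu_n-\mu_n,\phi\rangle|^p\,\Pi(d\phi)\le H^{-p/2}$, and the effort bounds are unchanged. For $E=[0,1]$, $p=r=1$ and $\phi=1_{[0,u]}$ with $u$ uniform, this is a guarantee in Wasserstein distance.

*Remark 2.* Whether effort $O(HB_n)$ is attainable at exactly $p=2$ is not settled here. Nothing is claimed for misspecified observations, and the numerical constants have not been optimized for practical use.

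## 4 Exchangeable Averages and Expansion of the Bias

By (1), the value of an experiment with $m_0$ pairs controls the error of a proposal. A direct test of its $p$–th moment would need of order $H^{p/2}$ such experiments, each as costly as the proposal itself. The next lemma shows that large errors can be looked for with short experiments, so that only a few long ones are needed.

**Lemma 2.** *Let $p\ge1$, $0<t_0<\cdots<t_J$ and $m_0\ge\cdots\ge m_{J-1}\ge1$. If $Z_1,\cdots,Z_{m_0}$ are exchangeable and bounded by $t_J$, then*

$$\mathbb E\,(|\bar Z_{m_0}|^p-t_0^p)^+\le\sum_{j=0}^{J-1}t_{j+1}^p\ \mathbb P[\,|\bar Z_{m_j}|>t_j]\ .$$

*Proof.* Set $m_J=1$. The functions $\psi_j(z)=(|z|^p-t_j^p)^+$ are convex, and

$$\psi_j(z)\le\psi_{j+1}(z)+t_{j+1}^p\,1_{\{|z|>t_j\}}\ .$$

Exchangeability gives $\bar Z_{m_j}=\mathbb E[\bar Z_{m_{j+1}}\mid\bar Z_{m_j}]$, hence by the Jensen inequality

$$\mathbb E\,\psi_j(\bar Z_{m_j})\le\mathbb E\,\psi_{j+1}(\bar Z_{m_{j+1}})+t_{j+1}^p\ \mathbb P[\,|\bar Z_{m_j}|>t_j]\ .$$

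Sum over $j$, and notice that $\psi_J(\bar Z_{m_J})=0$. □

The following consequence of the Hoeffding inequality will also be used. If $\zeta_1,\cdots,\zeta_M$ are i.i.d. with values in $[-1,1]$, then

$$\Big\{\mathbb E\,\Big|\frac1M\sum_{i=1}^M(\zeta_i-\mathbb E\zeta_i)\Big|^q\Big\}^{1/q}\le\sqrt{2q/M}\qquad\text{for all } q\ge1\ .\tag{5}$$

**Theorem 5.** *Assume that the model is mixing, and let $\mu_n^N$ stand for either the sequential or the planted approximation. Let $\mathbb E_*$ denote expectation given $(X,Y)$. For every $r\ge1$ there are functions $a_1,\cdots,a_{r-1}$ of $(X,Y)$, not depending on $N$, such that almost surely, for all $N\ge1$ and $q\ge1$,*

$$\Big|\,\mathbb E_*\langle\mu_n^N-\mu_n,\phi\rangle-\sum_{i=1}^{r-1}\frac{a_i}{N^i}\Big|\le\frac C{N^r}\qquad\text{and}\qquad\{\mathbb E_*|\langle\mu^N_n-\mu_n,\phi\rangle|^q\}^{1/q}\le C\sqrt{q/N}\ ,$$

*where $C$ depends only on $(\kappa,r)$.*

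The second estimate is of a classical type [7]. Expansions to all orders for systems with a frozen trajectory are given in [9], on path space and for $N$ at least of order $n$. What is needed here is a remainder uniform in $n$. The proof is given in Appendix A.

## 5 Proof of Theorem 1

The acceptance probabilities of stage 0 are a.s. positive, so $T_n\le2L_{0,n}<\infty$. Write $e_s=\hat\phi_{s,n}-\langle\mu_n,\phi\rangle$ and $\psi(z)=(|z|^p-t^p)^+$. With the convention of Section 2 for stalled runs, $e_s$ and $A_{s,n}$ are defined for every $s$. The output is the proposal of an approved stage, hence, however this stage is selected,

$$|\hat\phi_n-\langle\mu_n,\phi\rangle|^p\le|e_0|^p+t^p+\sum_{s\ge1}1_{A_{s,n}}\,\psi(e_s)\ .\tag{6}$$

By (5) and the choice of $M$, it holds $\mathbb E|e_0|^p\le(t/2)^p\le t^p/2$.

Fix $s\ge1$, and consider an experiment with $m_0$ pairs of size $N_s$. Given its record $Y_{0:n}$, the units are independent of $X$ and of the planted units. Hence (1) and (2) give

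$$\mathbb E[\bar Z_{m_0}\mid Y_{0:n},U_1,\cdots,U_{m_0}]=\frac1{m_0}\sum_{i=1}^{m_0}U_i-\langle\mu_n,\phi\rangle\ .$$

The right–hand side has the same law as $e_s$, because the actual observations are generated by the model. The $Z_i$ are i.i.d. given $(X,Y)$ and are bounded by $t_J$. The Jensen inequality and Lemma 2 yield

$$\mathbb E\,\psi(e_s)\le\mathbb E\,\psi(\bar Z_{m_0})\le x_s=\sum_{j=0}^{J-1}t_{j+1}^p\,\pi_{s,j}\qquad\text{where}\qquad\pi_{s,j}=\mathbb P[\,|\bar Z_{m_j}|>t_j]\ .\tag{7}$$

On the other hand, $K_{s,j}\ge s(s+1)\,t^p_{j+1}/t^p$, so that

$$\mathbb P[A_{s,n}]=\prod_{j=0}^{J-1}(1-\pi_{s,j})^{K_{s,j}}\le\exp\{-s(s+1)\,x_s/t^p\}\ .$$

The event $A_{s,n}$ depends only on the experiments, and is therefore independent of $e_s$. Using $x\,e^{-bx}\le1/(eb)$ gives

$$\mathbb E[1_{A_{s,n}}\,\psi(e_s)]\le\frac{t^p}{e\,s(s+1)}\ .$$

The expectation of (6) is thus at most $(\frac12+1+\frac1e)\,t^p\le2\,t^p\le H^{-p/2}$. □

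## 6 Proof of Theorem 2

In this section, the constants $c,C>0$ depend only on $(\kappa,p,r)$.

**Effort of a stage.** The number of particles and simulated states in one generation of stage $s\ge1$ is at most

$$C\,N_s\sum_{j<J}K_{s,j}\,m_j\le C\,s^2\,2^s\Big(H\sum_{j<J}2^{pj}\theta_j+N_0\,2^{pJ}\Big)\le C\,s^2\,2^s\,H^\alpha\ .\tag{8}$$

Indeed $2^J\le C\sqrt H$, so $N_0\,2^{pJ}\le C\,H^{p/2+1/(2r)}$. The sum $\sum_{j<J}2^{pj}\theta_j$ is bounded if $p<2$, and is at most $C\,J^2H^{p/2-1}$ if $p\ge2$. The constants in (8) do not involve $\kappa$.

By (3), $R_k1(x)\ge\langle\mu_{k-1},R_k1\rangle/\kappa=1/(\kappa\rho_k)$ for all $x\in S_{k-1}$. Hence no run stalls, and each particle of generation $k$ costs at most $\kappa\rho_k$ simulations in conditional mean, with $\rho_k$ computed on the record used by the run. All records have the same law, so

$$\mathbb E[L_{s,n}]\le C\,s^2\,2^s\,H^\alpha B_n\ .\tag{9}$$

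**Probability of approval.** Consider a pair of size $N_s$, and let $b=\mathbb E_*[Z_1]$. By (2), the terms $a_i/N^i$ of Theorem 5 cancel within each unit, and the leading term $\langle\mu_n,\phi\rangle$ cancels between the two units. Therefore

$$|b|\le C\,N_s^{-r}\le C\,2^{-s}\,t\ ,$$

which is at most $t/2$ as soon as $s\ge s_0(\kappa,p,r)$.

Theorem 5 also gives $\{\mathbb E_*|Z_1-b|^q\}^{1/q}\le C\sqrt{q/N_s}$ for all $q\ge1$. Given $(X,Y)$, the variables $Z_i-b$ are thus i.i.d., centered and sub–Gaussian, so that $|\bar Z_m-b|$ exceeds $u$ with probability at most $2\exp\{-c\,mN_su^2\}$, see [20, Proposition 2.5.2 and Theorem 2.6.2]. Since $m_jN_st_j^2\ge2^s(j+1)/4$, it follows that

$$\pi_{s,j}\le2\exp\{-c\,2^s(j+1)\}\qquad\text{for } s\ge s_0\ .$$

After increasing $s_0$ so that the series below converges geometrically, and then $C$ so as to cover $s<s_0$,

$$\mathbb P[A_{s,n}^c]\le\sum_{j<J}K_{s,j}\,\pi_{s,j}\le C\,s^2\exp\{-c\,2^s\}\qquad\text{for all $s\ge1$ and } n\ge0\ .\tag{10}$$

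**Conclusion.** Let $\sigma$ be the least $s\ge1$ approved at time $n$, which is a.s. finite by (10). The event $\{\sigma\ge s\}$ depends only on the experiments of earlier stages, so it is independent of $L_{s,n}$. For $s\ge2$ it is contained in $A^c_{s-1,n}$. By (9) and (10),

$$\mathbb E[T_n]\le\sum_{s\ge1}(s+1)(s+2)\,\mathbb E[L_{s,n}]\ \mathbb P[\sigma\ge s]\le C\,H^\alpha B_n\ .$$

For the second estimate, let $\sigma$ be the least $s\ge1$ approved at all the times $0,\cdots,n$. The same argument and a union bound give

$$\mathbb E[\max_{k\le n}T_k]\le C\,H^\alpha B_n\sum_{s\ge1}s^4\,2^s\min\big(1,(n+1)\,s^2\exp\{-c\,2^s\}\big)\ .$$

The terms with $2^s\le2\ell_n/c$ contribute at most $C\,\ell_n(\log\ell_n)^4$, and the others at most $C$. □

## 7 Proof of Theorem 3

Let $N\ge V$, and write $W_k=W_k^N$. In the first two steps, particles are identified with their ancestral trajectories. This amounts to running both algorithms on the Markov chain $X_{0:k}$, to which Lemma 1 also applies, and it leaves $W_k$ unchanged. For a function $f$ of the trajectory and of $Y_{0:n}$, with $\|f\|\le1$, set

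$$\Delta f=\langle\mu_n^N-\mu_n,f\rangle\qquad\text{and}\qquad\tilde\Delta f=\langle\tilde\mu_n^N-\mu_n,f\rangle\ .$$

**Second moments.** Let $h_k=R_{k+1:n}1$ and $\bar f=f-\langle\mu_n,f\rangle$. Given $Y_{0:n}$, the sequence

$$M_{-1}(f)=\langle\mu_n,f\rangle\ ,\qquad M_k(f)=W_k\,\frac{\langle\mu_k^N,R_{k+1:n}f\rangle}{\langle\mu_k,h_k\rangle}\quad\text{for } k=0,\cdots,n\ ,$$

is a martingale, with $M_n(1)=W_n$ and $M_n(\bar f)=W_n\,\Delta f$. Since $W_k$ is determined by the earlier generations, the conditional variance of the $k$–th increment is

$$v_k(f)=\frac{W_k^2}{N\,\langle\mu_k,h_k\rangle^2}\ \mathrm{var}(R_{k+1:n}f,\Phi_k(\mu^N_{k-1}))\ ,$$

read as zero if $W_k=0$. The inequality $|R_{k+1:n}\bar f|\le2h_k$ gives $v_k(\bar f)\le4\,[v_k(1)+M_{k-1}(1)^2/N]$. Summing over $k$, and using (4) and $\mathbb E[M_{k-1}(1)^2]\le\mathbb E[W_n^2]\le2$, yields

$$\mathbb E|W_n\,\Delta f|^2\le4\Big[\frac VN+\frac{2(n+1)}N\Big]\le\frac{12V}N\ .$$

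Consequently

$$\mathbb E|\Delta f|^2\le4\,\mathbb E|W_n\,\Delta f|^2+4\,\mathbb P[W_n<\tfrac12]\le\frac{64V}N\ ,$$

and, by Lemma 1 and $W_n\le\frac12(W_n^2+1)$,

$$\mathbb E|\tilde\Delta f|^2=\mathbb E[W_n\,|\Delta f|^2]\le\frac{38V}N\ .$$

**Conditional biases.** Since $\mathbb E[W_n\,\Delta\phi\mid Y_{0:n}]=0$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,|\mathbb E_*\Delta\phi|\le\mathbb E\,|(1-W_n)\,\Delta\phi|\le8V/N\ .$$

For the planted algorithm, let $f(X_{0:n},Y_{0:n})$ be the sign of $\mathbb E_*\tilde\Delta\phi$. Both parts of (1), applied on path space, give

$$\mathbb E\,|\mathbb E_*\tilde\Delta\phi|=\mathbb E[f\,\tilde\Delta\phi]=\mathbb E[\langle\tilde\mu_n^N,f\rangle\,\tilde\Delta\phi]=\mathbb E[\tilde\Delta f\ \tilde\Delta\phi]\le38V/N\ .$$

For a pair of size $N$ and $b=\mathbb E_*[Z_1]$, it follows that $\mathbb E|b|\le46V/N$ and $\mathbb E|Z_1-b|^2\le102V/N$.

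**Probability of approval.** Let $N=N_s\ge V$. Then $N_s\ge2^s\sqrt H$ and $m_jN_s\ge2^{s-j}H/(j+1)^2$. The Markov and Chebyshev inequalities give

$$\pi_{s,j}\le\frac{CV}{N_s\,t_j}+\frac{CV}{m_jN_s\,t_j^2}\le C\,V\,2^{-s-j}\,(j+1)^2\ ,$$

hence $\mathbb P[A^c_{s,n}]\le C\,s^2J^3V2^{-s}$.

**Effort.** By Lemma 1, $W_k$ is a martingale with mean one for the filtration $\sigma(Y_{0:k},\mu^N_{0:k})$. The Doob inequality gives $\mathbb P[\min_{k\le n}W_k<\frac12]\le4V/N$. By (8), stage $s$ contains at most $C\,s^2\sqrt H$ runs. Let $\Omega_s$ be the event that all its sequential runs satisfy $\min_{k\le n}W_k\ge\frac12$. Then $\mathbb P[\Omega_s^c]\le C\,s^2V2^{-s}$.

The inverse of the acceptance probability at generation $k$ is $\rho_kW_{k-1}/W_k$, with $W_{-1}=1$, and $\mathbb E[W_{k-1}\mid Y_{0:k}]=1$. In a sequential run, the cost of a particle, restricted to $\{W_k\ge\frac12\}$, therefore has mean at most $2\,\mathbb E[\rho_k]$. In a planted run, the change of measure of Lemma 1 cancels $W_k$, and the mean cost is at most $\mathbb E[\rho_k]$. By (8),

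$$\mathbb E[1_{\Omega_s}L_{s,n}]\le C\,s^2\,2^s\,HB_n\ .$$

Let $s\ge1$ be the least integer with $2^s\ge C_0\,\delta^{-1}s^2J^3V$, for a large universal constant $C_0$, and let $\ell=\log(2VH/\delta)$. Then $N_s\ge V$, $s\le C\ell$ and $2^s\le C\,\delta^{-1}V\ell^5$. Outside three events of probability at most $\delta/3$ each, stage $s$ is approved, $\Omega_s$ holds, and $L_{s,n}\le C\,\delta^{-1}s^2\,2^sHB_n$. The claimed estimate follows from $T_n\le(s+1)(s+2)L_{s,n}$.

**Dominated kernels.** Return to the state space $E$, and write $G_k$ for $G_k(\cdot,Y_k)$. Let $\Lambda_n$ be the density of $Y_{0:n}$, and let $\tilde\Lambda_k=\prod_{l\le k}\langle\tilde\mu^N_{l-1}Q_l,G_l\rangle$. By Lemma 1,

$$\mathbb E[W_n^2]=\mathbb E[\tilde\Lambda_n/\Lambda_n(Y_{0:n})]\ .$$

The measures $\Gamma_k=\mathbb E_*[\tilde\Lambda_k\,\Phi_k(\tilde\mu^N_{k-1})]$ satisfy $\Gamma_0=G_0\,\eta_0$ and

$$\Gamma_k=G_k\Big[(1-\tfrac1N)\,\Gamma_{k-1}Q_k+\tfrac1N\langle\Gamma_{k-1},1\rangle\,Q_k(X_{k-1},\cdot)\Big]\le G_k\,(\Gamma_{k-1}Q_k^*)\ ,$$

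where $Q_k^*(x,\cdot)=Q_k(x,\cdot)+\lambda_k/N$ has mass at most $1+D/N$. Hence $\mathbb E_*[\tilde\Lambda_n]=\langle\Gamma_n,1\rangle\le\Lambda_n^*(Y_{0:n})$, where $\Lambda^*_n$ is the likelihood computed with the kernels $Q^*_k$. For $N\ge2(n+1)D$, this gives

$$\mathbb E[W_n^2]\le\int\Lambda_n^*\,d\lambda^{\otimes(n+1)}\le(1+D/N)^n\le1+2nD/N\ ,$$

which implies (4). □

## 8 Proof of Theorem 4

Fix a model, a time $k\le n$, a word $z=(z_k,\cdots,z_n)$ and $0<\theta\le1$. Perturb the model by adding an absorbing state $\dagger$ which emits $z_l$ at time $l\ge k$, and by replacing $Q_k$ with $(1-\theta)\,Q_k+\theta\,\delta_\dagger$. If $k=0$, the replacement is made in $\eta_0$. Extend $\phi$ in two ways, by $\phi^\pm(\dagger)=\pm1$.

Let $y=(u,z)$ be a record of positive probability in the original model. Write $P(u)$ and $P(z\mid u)$ for probabilities in that model, and let $\chi_k(y)$ be the mean number of simulations from $Q_k$ that the algorithm makes there on input $y$. Let $\mathcal E^\pm(y)$ be the mean $p$–th power of its error on input $y$, for the perturbed model and the function $\phi^\pm$. Then

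$$P(z\mid u)\le\theta\quad\text{and}\quad\chi_k(y)\le\frac1{2\theta}\qquad\text{imply}\qquad\mathcal E^+(y)+\mathcal E^-(y)\ge2^{-p}\ .\tag{11}$$

Indeed, the perturbed filter gives $\dagger$ the mass $\theta/(\theta+(1-\theta)P(z\mid u))\ge\frac12$, so the two target values differ by at least 1. Couple the three executions by marking each simulation from $Q_k$ independently with probability $\theta$, a marked simulation returning $\dagger$ in the perturbed model. With probability at least $1-\theta\,\chi_k(y)\ge\frac12$, the original execution meets no mark, and then the three outputs coincide. On this event the $p$–th powers of the two errors add up to at least $2^{1-p}$, which proves (11).

*Proof of (i).* Take $k=0$, $p=1$, $z=y$ and $\theta=\mathbb P[Y_{0:n}=y]$. The assumption gives $\mathcal E^+(y)+\mathcal E^-(y)\le2/\sqrt H<\frac12$, hence $\chi_0(y)>1/(2\theta)$ by (11).

*Proof of (ii).* Take $\theta=2^{p+2}\kappa\,a\,H^{-p/2}$, which is at most 1 for $H\ge C$. Let $k\ge1$ be such that $\omega^{n-k+1}\le\theta$, so that $P(z\mid u)\le\theta$ for all $(u,z)$. Let $\mathcal U_z$ be the set of words $u$ such that $(u,z)$ has positive probability and $\chi_k(u,z)\le1/(2\theta)$.

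In the model perturbed with the word $z$, the record $(u,z)$ has probability at least $\theta P(u)$. The guarantees for $\phi^+$ and $\phi^-$, together with (11), give

$$2\,H^{-p/2}\ge2^{-p}\,\theta\,P(\mathcal U_z)\ ,\qquad\text{i.e.}\qquad P(\mathcal U_z)\le\frac1{2\kappa a}\ .$$

If $u$ and $u'$ have positive probability and the same last letter, their filters are carried by the same set $S_{k-1}$, and (3) gives $P(z\mid u)\le\kappa\,P(z\mid u')$. Choosing one such $u'$ for each possible last letter shows that $\sum_z\max_uP(z\mid u)\le\kappa a$. Therefore

$$\mathbb P\Big[\chi_k(Y_{0:n})\le\frac1{2\theta}\Big]\le\sum_zP(\mathcal U_z)\,\max_uP(z\mid u)\le\frac12\ ,$$

and $\mathbb E[\chi_k(Y_{0:n})]\ge1/(4\theta)$. At least $n-C\log H$ values of $k$ are admissible, and summing over them proves the claim. □

## A Proof of Theorem 5

The idea is to reweight by the likelihood of the future observations. The exact flow then becomes linear, and the sampling step maps polynomial functionals to polynomial functionals, to every order in $1/N$.

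**Lemma 3.** *Let $h$ be a measurable function on a space $S$, with $1\le h\le\kappa$. Let $\xi^1,\cdots,\xi^N$ be i.i.d. with distribution $\mu$, except that $\xi^N$ may be frozen at a given point $x\in S$. Set $\nu=h\cdot\mu$ and $\nu^N=h\cdot(\frac1N\sum_i\delta_{\xi^i})$. Let $d,r\ge1$ and $d'=d+2r-1$. For every bounded measurable $f$ on $S^d$, there are functions $f_1,\cdots,f_{r-1}$ on $S^{d'}$, depending neither on $\mu$ nor on $N$, such that $\|f_i\|\le C\|f\|$ and*

$$\Big|\,\mathbb E\langle(\nu^N)^{\otimes d},f\rangle-\langle\nu^{\otimes d},f\rangle-\sum_{i=1}^{r-1}\frac{\langle\nu^{\otimes d'},f_i\rangle}{N^i}\Big|\le\frac{C\,\|f\|}{N^r}\ ,$$

*where $C$ depends only on $(\kappa,d,r)$.*

*Proof.* Let $w=h/\langle\mu,h\rangle=h\,\langle\nu,1/h\rangle$, so that $w\,\mu=\nu$ and $1/\kappa\le w\le\kappa$. Then $\langle(\nu^N)^{\otimes d},f\rangle=A^{-d}\,I$, where

$$A=\frac1N\sum_{i=1}^Nw(\xi^i)\qquad\text{and}\qquad I=\frac1{N^d}\sum_{i_1,\cdots,i_d}w(\xi^{i_1})\cdots w(\xi^{i_d})\,f(\xi^{i_1},\cdots,\xi^{i_d})\ .$$

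Let $\sum_{q<2r}\tau_qA^q$ be the Taylor polynomial of $A^{-d}$ of order $2r-1$ at $A=1$, so that $\sum_q\tau_q=1$. On $[1/\kappa,\kappa]$ the remainder is at most $C\,|A-1|^{2r}$. By (5), $\mathbb E|A-1|^{2r}\le C\,N^{-r}$, since a frozen point contributes at most $\kappa/N$ to $A-1$. As $|I|\le\kappa^d\|f\|$, it is enough to expand $\mathbb E[A^qI]$ for each $q<2r$.

Let $m=d+q$, and write $A^qI$ as $N^{-m}$ times a sum over $m$–tuples of indices. Group the tuples by *pattern*, i.e. by the partition of $\{1,\cdots,m\}$ into classes of equal indices, together with the choice of the class, if any, carrying the frozen index.

Consider a pattern with $v$ nonfrozen classes. The number of its tuples is a falling factorial of order $v$, in $N$ or in $N-1$, hence a monic polynomial of degree $v$ in $N$. After division by $N^m$ it is a polynomial in $1/N$, whose constant term is 1 if $v=m$ and 0 otherwise.

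In the expectation of a term with this pattern, a nonfrozen class of size $l$ is integrated against $w^l\mu=\langle\nu,1/h\rangle^{l-1}h^{l-1}\nu$. A frozen class of size $l$ contributes the factor $h(x)^l\,\langle\nu,1/h\rangle^l$. The expectation is thus $\langle\nu,1/h\rangle^{m-v}$ times an integral against $\nu^{\otimes v}$. It has the form $\langle\nu^{\otimes m},f'\rangle$, where $\|f'\|\le\kappa^m\|f\|$ and $f'$ depends neither on $\mu$ nor on $N$. If $v=m$, it equals $\langle\nu^{\otimes d},f\rangle$.

It remains to add dummy variables up to $d'$, to collect the powers of $1/N$, and to move those of order at least $r$ into the remainder. The constant term is $\sum_q\tau_q\,\langle\nu^{\otimes d},f\rangle=\langle\nu^{\otimes d},f\rangle$. □

*Proof of Theorem 5.* Fix $n$ and $(X,Y)$. Almost surely $X_k\in S_k$ for all $k$, and by (3) the function $h_k=R_{k+1:n}1$ is positive on $S_k$, with $h_k(x)\le\kappa\,h_k(x')$ there. The Markov kernel

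$$P_k(x,dx')=R_k(x,dx')\,h_k(x')/h_{k-1}(x)$$

from $S_{k-1}$ to $S_k$ satisfies $P_k(x,\cdot)\ge\kappa^{-2}P_k(x',\cdot)$. Its Dobrushin coefficient is therefore at most $\beta=1-\kappa^{-2}$. Set

$$\nu_k=h_k\cdot\mu_k\ ,\qquad\nu_k^N=h_k\cdot\mu_k^N\qquad\text{and}\qquad\bar\nu^N_k=h_k\cdot\Phi_k(\mu^N_{k-1})\ .$$

Then $\nu_k=\nu_{k-1}P_k$ and $\bar\nu_k^N=\nu^N_{k-1}P_k$ for $k\ge1$, and $\bar\nu_0^N=\nu_0$. Given the earlier generations, $\nu_k^N$ is obtained from $\bar\nu_k^N$ as in Lemma 3, with $h=h_k/\inf_{S_k}h_k$, and with $x=X_k$ in the planted case.

For $l\le n$ and $f$ bounded on $S_l^d$, telescoping gives

$$\langle(\nu_l^N)^{\otimes d}-\nu_l^{\otimes d},f\rangle=\sum_{k=0}^l\langle(\nu_k^N)^{\otimes d}-(\bar\nu_k^N)^{\otimes d},f^{(k)}\rangle\ ,\tag{12}$$

where $f^{(k)}$ is $(P_{k+1}\cdots P_l)^{\otimes d}f$ minus the midpoint of its range. Thus $\|f^{(k)}\|\le d\,\beta^{l-k}\|f\|$.

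The following assertion is proved by induction on $r$, simultaneously for all $d$, $l$ and $f$: *the $\mathbb E_*$–expectation of (12) is a polynomial in $1/N$ of degree less than $r$ and without constant term, up to an error of at most $C(\kappa,d,r)\,\|f\|\,N^{-r}$.*

By Lemma 3, the expectation of the $k$–th term of (12) equals

$$\sum_{i=1}^{r-1}N^{-i}\ \mathbb E_*\langle(\bar\nu_k^N)^{\otimes d'},f_i^{(k)}\rangle\ ,$$

up to an error of at most $C\,\|f^{(k)}\|\,N^{-r}$. This sum is empty if $r=1$. If $k=0$, the brackets do not depend on $N$. If $k\ge1$, they equal $\langle(\nu^N_{k-1})^{\otimes d'},P_k^{\otimes d'}f_i^{(k)}\rangle$, and the induction assumption applies at order $r-i$.

In all cases, the $k$–th term is a polynomial of the required form, up to an error of at most $C\,\|f^{(k)}\|\,N^{-r}$. Since $\sum_k\|f^{(k)}\|\le d\,\kappa^2\|f\|$, the assertion follows. Taking $d=1$, $l=n$ and $f=\phi$, and recalling that $h_n=1$, proves the first estimate.

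For the second estimate, use (12) with the same choices. In the notation of Lemma 3, its $k$–th term is

$$\frac1{A\,N}\sum_{i=1}^Nw(\xi^i)\,[f^{(k)}(\xi^i)-\langle\bar\nu_k^N,f^{(k)}\rangle]\ .$$

Here $A\ge1/\kappa$, and the summands are bounded by $2\kappa\beta^{n-k}$. Apart from the frozen one, they are conditionally i.i.d. and centered. By (5), this term has $\mathbb L^q$ norm at most $2\kappa^2\beta^{n-k}(\sqrt{2q/N}+1/N)$. Summing over $k$ completes the proof. □
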